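# Which sampling laws keep the Rayleigh quotient of a sine network positive?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the input distributions under which a sum of $m$ sine waves, fitted by least squares to another such sum, has no spurious critical point with non-zero amplitudes and distinct frequencies. Among symmetric atomless laws with an exponential moment, this holds for every $m$ if and only if the law has a density whose reciprocal is in the Laguerre–Pólya class. For these laws, the Rayleigh quotient of the neural tangent kernel is bounded below without separation of the target frequencies or proximity to them. Gaussian and logistic inputs qualify. No law on a finite window does, and the density $\cosh^{-\alpha}$ qualifies exactly when $\alpha$ is an integer. The main work is the proof of necessity, which gives a new characterization of symmetric totally positive kernels.

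## 1 Introduction

Robin, Scaman and Lelarge [1] prove convergence of gradient flows by bounding the neural tangent kernel in a single direction, that of the residual. One of their examples is a sum of sine waves trained on a uniform window. Their bound [1, Sec. 4.5] requires well-separated target frequencies, each already close to a trained frequency. The tangent kernel does not depend on the law of the inputs, but its Rayleigh quotient does. We ask for which laws both requirements can be dropped.

**Overview.** Fit $x\mapsto\sum_{i\le m}a_i\sin(\omega_ix)$ to a target of the same form, with inputs drawn from $\mathcal D$. Vanishing or duplicated neurons create critical points whatever the law [2], so we set them aside. At any other point of positive loss, the quotient vanishes exactly when the gradient does, and no Kurdyka–Łojasiewicz inequality can hold there. We show that such points are absent at every width precisely for the densities

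$$p(x)=C\,e^{-\gamma x^2}\prod_{j\ge1}\frac1{1+\beta_j^2x^2},\qquad \gamma\ge0,\quad\beta_j\ge0,\quad\sum_j\beta_j^2<\infty. \tag{1}$$

These are the even densities whose reciprocal is, after the rotation $x\mapsto ix$, a Laguerre–Pólya function.

**Context.** For general windows, guarantees for this loss and for the related problem of spike deconvolution describe a basin around a separated target [1, 3, 4, 5]. Global statements are known in special cases. Uniqueness of stationary points is a classical theme for rational models in system identification [6], and Chebyshev systems remove separation from convex super-resolution [7].

The closest works are those of Logarajah, Knoblauch and Sharrock [8] on weighted maximum mean discrepancy, and of Balanov and Bendory [9] on univariate Gaussian mixtures. They describe stationary points by comparing the double zeros forced by stationarity with the number of zeros that the kernel allows. Our proof that (1) is sufficient uses the same count. To our knowledge, the converse has not been considered.

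**Challenges.** Schoenberg [10] proved that a convolution kernel which never increases the number of sign changes is totally positive, up to sign. Our hypothesis is much weaker. It excludes only one configuration, in which $2m$ atoms produce $m$ double zeros located on the atoms themselves. Restricted zero counts can define strictly larger classes, as they do for bell-shaped functions [11].

To get past this, we let many neurons collide, which turns the hypothesis into a sign rule for Fourier transforms of orthogonal polynomials of high degree. These transforms form a travelling wave. We show that the wave has a limiting profile, that the profile is totally positive, and that its autocorrelation is the characteristic function of $\mathcal D$.

**Contributions.** Sec. 2 sets the definitions. Sec. 3 states the characterization (Proposition 3.2) and its three ingredients. Sec. 4 applies it to usual laws, to spike deconvolution, and to global convergence for positive signals. The longer proofs are in the Appendix.

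## 2 Definitions for sine networks and sampling laws

**Definition 2.1 (Sampling law).** A sampling law is a symmetric probability $\mathcal D$ on $\mathbb R$, without atoms, such that $\mathbb E\,e^{c|x|}<\infty$ for some $c>0$. We write $\langle f,g\rangle_{\mathcal D}=\mathbb E[f(x)g(x)]$ and $\phi(t)=\mathbb E\,e^{itx}$.

Symmetry costs nothing, since the loss only involves products of two odd functions. The function $\phi$ is real, even and analytic, and each of its derivatives is bounded. As there are no atoms, a non-zero analytic function has non-zero $\mathcal D$-seminorm.

Let $e_\omega(x)=\sin(\omega x)$. For $\theta=(a,\omega)\in\Theta_m=\mathbb R^m\times\mathbb R^m$, let $F(\theta)=\sum_ia_ie_{\omega_i}$. Given a target $f^*\in F(\Theta_m)$, set

$$h=F(\theta)-f^*,\qquad\mathcal L(\theta)=\tfrac12\|h\|_{\mathcal D}^2,\qquad H(t)=\langle h,e_t\rangle_{\mathcal D}.$$

For $h\ne0$, the Rayleigh quotient of [1] is

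$$\mathrm R(K_\theta^\star;h,h)=\frac{\|\nabla\mathcal L(\theta)\|^2}{2\mathcal L(\theta)}=\frac{\sum_i\big(H(\omega_i)^2+a_i^2H'(\omega_i)^2\big)}{\|h\|_{\mathcal D}^2}. \tag{2}$$

The *spectrum* of $h=\sum_lc_le_{t_l}$ is the odd measure $\sigma_h=\frac12\sum_lc_l(\delta_{t_l}-\delta_{-t_l})$. Since $2\langle e_s,e_t\rangle_{\mathcal D}=\phi(t-s)-\phi(t+s)$, we have $H=\phi*\sigma_h$.

**Definition 2.2 (Regular parameter, admissible law).** A parameter is regular if all $a_i$ are non-zero and the $|\omega_i|$ are non-zero and distinct. A sampling law is admissible if (2) is positive for every $m$, every regular $\theta\in\Theta_m$ and every $f^*\in F(\Theta_m)$ other than $F(\theta)$.

We write $S(v)$ for the number of sign changes of a function or of a finitely supported measure, zeros being ignored. We write $Z(v)$ for the number of real zeros of an analytic function, with multiplicity. The centered Gaussian density of variance $\varepsilon$ is $G_\varepsilon$.

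## 3 Total positivity to decide admissibility

### 3.1 Context: Pólya frequency functions

A function $\Lambda$ with $0<\int\Lambda<\infty$ is a *Pólya frequency* (PF) function if $\det[\Lambda(x_i-y_j)]\ge0$ for all increasing tuples $x,y$ of equal length. We use the following classical results.

**Proposition 3.1 (Classical facts).**

(a) (Schoenberg [12].) The Fourier transforms of PF functions are exactly the functions
$$Ce^{-\gamma x^2+i\tau x}\prod_j\frac{e^{i\beta_jx}}{1+i\beta_jx},$$
with $C>0$, $\gamma\ge0$, real $\tau$ and $\beta_j$, and $0<\gamma+\sum\beta_j^2<\infty$. In particular, the class is closed under reflection and convolution.

(b) (Variation diminishing [13].) If $\Lambda$ is PF, then $S(\Lambda*v)\le S(v)$ for every finitely supported measure or bounded continuous function $v$.

(c) (Gaussian rule [13]; see also [9, Lemma 3.2].) If $v\ne0$ is bounded and continuous, then $Z(G_\varepsilon*v)\le S(v)$.

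(d) (Pólya [14].) Let $u_0,\dots,u_d$ be smooth on $\mathbb R$. If for every $r\le d$ the Wronskian of $u_0,\dots,u_r$ never vanishes, then a non-trivial combination of $u_0,\dots,u_d$ has at most $d$ zeros.

If the transform in (a) is even, its reciprocal is an even entire function. The non-zero $\beta_j$ then come in opposite pairs, and $\tau=0$. Hence $\mathcal D$ has a density of the form (1) if and only if $\phi$ is PF.

### 3.2 Contribution: characterization of admissible laws

**Proposition 3.2 (Main result).** *For a sampling law $\mathcal D$, the following are equivalent.*

*(i) $\mathcal D$ is admissible.*

*(ii) $\mathcal D$ has a density of the form (1).*

*(iii) For every $m$, every $\Omega>0$ and every compact set $\mathcal U\subset\Theta_m$ of regular parameters, there is $\mu>0$ such that*
$$\|\nabla\mathcal L(\theta)\|^2\ge2\mu\,\mathcal L(\theta)$$
*for all $\theta\in\mathcal U$ and all $f^*\in F(\Theta_m)$ with frequencies in $[-\Omega,\Omega]$.*

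In (iii), the target amplitudes have arbitrary signs and sizes, and the target frequencies may be arbitrarily close to each other.

For an admissible law, any gradient flow with a regular accumulation point therefore converges to zero loss exponentially fast. Indeed $\mathcal L$ is analytic, so the flow has finite length and converges to that point by Łojasiewicz's theorem [15]. Then (iii) applies on a small ball around it.

The implication (iii)⇒(i) is immediate. The implication (ii)⇒(iii) follows by compactness (Appendix A.2.2) from a zero count.

**Proposition 3.3 (Zero count).** *Let the sampling law $\mathcal D$ satisfy (ii). Let $\sigma\ne0$ be a finitely supported distribution which is a limit, against every smooth function, of finitely supported measures with at most $s$ sign changes. Then $Z(\phi*\sigma)\le s$.*

For (i)⇒(ii), let $P_n$ be the orthonormal polynomials of $\mathcal D$. They satisfy $xP_n=b_{n+1}P_{n+1}+b_nP_{n-1}$, with $P_0=1$, $b_0=0$ and $b_n>0$ for $n\ge1$. Define

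$$\phi_n(t)=i^{-n}\,\mathbb E\big[P_n(x)e^{itx}\big],\qquad\text{so that}\qquad\phi_0=\phi,\quad\phi_n'=b_n\phi_{n-1}-b_{n+1}\phi_{n+1}. \tag{3}$$

These functions and their recurrence are known from spectral methods [16] and from the study of operator growth [17]. Each $\phi_n$ vanishes to order exactly $n$ at the origin.

**Proposition 3.4 (Sign rule).** *Let $\mathcal D$ be admissible. For all $k\ge1$ and $n\ge16(k+2)$,*

$$S\big(g(t)/t^n\big)\le k-1\qquad\text{for every }g\in\operatorname{Span}(\phi_n,\dots,\phi_{n+k-1}). \tag{4}$$

The proof turns a violation of (4) into a critical point of width about $(n+k)/2$. All trained frequencies, and all but $k$ target frequencies, lie in one tight cluster.

**Proposition 3.5 (Rigidity).** *Let $\mathcal D$ be a sampling law such that, for each $k$, (4) holds for all large $n$. Then $\phi$ is PF.*

Two examples show the mechanism. For $\phi(t)=e^{-t^2/2}$, the function $\phi_n\propto t^ne^{-t^2/2}$ has a bump near $\sqrt n$, with limiting shape $e^{-t^2}$. For $\phi=1/\cosh$, the function $\phi_n=\tanh^n/\cosh$ has a bump near $\frac12\log 2n$, with limiting shape $\exp(-t-e^{-2t})$. In both cases the shape is PF and its autocorrelation is proportional to $\phi$. We prove that (4) forces this behavior in general.

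Propositions 3.4 and 3.5 together give (i)⇒(ii). The three propositions are proved in Appendix A.2.1, A.2.3 and A.2.4.

## 4 Case studies

### 4.1 Usual laws and finite windows

The product expansions of $\cosh$ and $\sinh$ show that the hyperbolic secant law, the logistic law and the density proportional to $x/\sinh x$ are admissible. So is every centered Gaussian, and every normalized product of admissible densities.

A density of the form (1) is positive and has an entire reciprocal. If it is itself entire, it is Gaussian. The following laws therefore have spurious regular critical points:

- every compactly supported sampling law, so that no taper repairs the finite window of [1];
- the densities proportional to $e^{-|x|^\alpha}$, for $\alpha\ge1$ and $\alpha\ne2$;
- every symmetric finite Gaussian mixture other than a single Gaussian;
- the densities proportional to $\cosh^{-\alpha}$, for non-integer $\alpha>0$.

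Admissibility can be hard to decide. Let $\xi$ be Riemann's function. By Hadamard factorization, the density proportional to $1/\xi(\frac12+x)$ has the form (1) exactly when the Riemann hypothesis holds. This link between $\xi$ and PF functions is discussed by Gröchenig [18].

### 4.2 Spike deconvolution and kernel discrepancies

Now fit $\nu_\theta=\sum_{i\le m}a_i\delta_{\omega_i}$ to a signed measure $\nu^*$ with at most $m$ atoms. With $\sigma=\nu_\theta-\nu^*$, use the loss $\frac12\iint\phi(s-t)\,d\sigma(s)\,d\sigma(t)$.

**Proposition 4.1 (Translation-invariant kernels).** *Let $\phi$ be the characteristic function of a sampling law. Then $\phi$ is PF if and only if, for all $m$ and $\nu^*$, every critical point with non-zero amplitudes and distinct positions has zero loss.*

*Proof.* At such a point $\phi*\sigma$ has $m$ double zeros, while $S(\sigma)\le2m-1$. If $\phi$ is PF, Proposition 3.3 forces $\sigma=0$.

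Conversely, the proof of Proposition 3.4 applies with $Q_T(s,t)$ replaced by $\phi(t-s)$ and $e_{T+t}$ replaced by $\delta_t$. Proposition 3.5 concludes. ∎

The Gaussian and hyperbolic secant kernels thus have this property. The Cauchy and inverse multiquadric kernels do not, since PF functions decay exponentially.

### 4.3 Positive signals without over-parameterization

Proposition 3.2 leaves open what happens when neurons merge or vanish. For positive signals in a known band $J=[\bar\omega-r,\bar\omega+r]\subset(0,\infty)$, with $r>0$, a change of parameterization removes this obstacle. We square the amplitudes, as in conic particle descent [19]:

$$F_+(\alpha,\eta)=\sum_{i\le m}\alpha_i^2\,e_{\bar\omega+r\sin\eta_i}.$$

**Proposition 4.2 (Global convergence).** *Let $\mathcal D$ be admissible. Let $f^*$ be a sum of $m^*\le m$ sine waves with positive amplitudes and frequencies in $J$. From Lebesgue-almost every initialization, the gradient flow of $\frac12\|F_+-f^*\|_{\mathcal D}^2$ converges to a point of zero loss.*

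The proof is in Appendix A.3. It adapts the saturated zero count and the splitting direction of [8, 9], and then treats the edges of the band and vanishing amplitudes.

## 5 Conclusion

For sine networks, the Rayleigh quotient stays positive at all regular parameters exactly when the characteristic function of the inputs is totally positive. For every other sampling law, spurious regular critical points exist, so no other method of proof can do better than the zero count.

The converse uses all widths and unbounded frequencies, and we do not show that the critical points it produces are local minima. Laws with atoms or heavy tails are not covered, and the constant in (iii) is not explicit.

## A Appendix

### A.1 Details omitted from the main text

**The functions $\phi_n$.** The polynomial $P_n$ has the parity of $n$. Hence $\phi_n$ has the parity of $n$, and it is a real combination of $\phi,\dots,\phi^{(n)}$ with non-zero last coefficient. Orthogonality to lower powers gives $\phi_n(t)=\ell_nt^n+O(t^{n+2})$, where $\ell_n=\mathbb E[P_n(x)x^n]/n!>0$.

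**Decay along a sequence.** Since $\mathcal D$ has no atoms, Wiener's theorem gives $\frac1T\int_0^T\phi^2\to0$. By averaging, there is a sequence $\mathcal T$ of values $T\to+\infty$ along which $\phi(2T+\cdot)\to0$ in $L^2_{\rm loc}$. Each derivative of $\phi$ is bounded, so by Arzelà–Ascoli

$$\phi(2T+\cdot)\to0\quad\text{in }C^\infty_{\rm loc}\text{ along }\mathcal T. \tag{5}$$

The same then holds for every $\phi_n$.

**Two standard facts.** A bound $S\le s$ passes to pointwise limits. The divided difference $[t_1,\dots,t_l]v$ of a smooth function $v$ is continuous in the nodes, including where they coincide, and is bounded by the supremum of $|v^{(l-1)}|$ on their convex hull.

### A.2 Proofs omitted from the main text

#### A.2.1 Proof of the zero count (Proposition 3.3)

By Proposition 3.1(b) and passage to the limit, $S(\Lambda*\sigma)\le s$ for every smooth PF function $\Lambda$. The function $\phi*\sigma$ is bounded and analytic. It is non-zero because its Fourier transform is $2\pi p\,\hat\sigma$.

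If $\gamma>0$, write $\phi=G_\gamma*\Lambda$, where $\Lambda$ is PF with bounded derivatives. Apply Proposition 3.1(c) to $\Lambda*\sigma$.

If $\gamma=0$, infinitely many $\beta_j$ are positive, because $\mathcal D$ has all moments. We may assume they all are. Let $v\ne0$ be bounded and analytic, with zeros $z_1<\dots<z_r$ of orders at least $k_1,\dots,k_r\ge1$. For $\beta>0$, the function $e^{t/\beta}v$ vanishes at $-\infty$ and at each $z_l$. So $(1+\beta\partial)v$ takes both signs in each of the $r$ intervals $(-\infty,z_1),\dots,(z_{r-1},z_r)$. It also vanishes to order at least $k_l-1$ at $z_l$.

This step preserves the total of the listed orders and lowers every order above one. Starting from $v=\phi*\sigma$ and applying it $N=\max_l k_l$ times gives

$$\sum_lk_l\le S(\Lambda*\sigma),\qquad\Lambda=\prod_{j\le N}(1+\beta_j\partial)\,\phi.$$

By Proposition 3.1(a), $\Lambda$ is PF. Hence $\sum_lk_l\le s$. ∎

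#### A.2.2 Proof of the uniform bound (Proposition 3.2, (ii)⇒(iii))

Suppose that (2) tends to zero along parameters $\theta_n\to\theta=(a,\omega)\in\mathcal U$, with residuals $h_n\ne0$. Let $\sigma_n$ be the spectrum of $h_n/\|h_n\|_{\mathcal D}$. After adding atoms of zero mass, it is carried by $4m$ distinct points $t_1,\dots,t_{4m}$ of a fixed interval. Along a subsequence these points converge.

Expand $\sigma_n$ in the basis of divided differences $[t_1,\dots,t_l]$, $l\le4m$. Consider the Gram matrix of this basis for the form

$$\sigma\mapsto\mathbb E\,\Big|\int e^{itx}\,d\sigma(t)\Big|^2,$$

which equals $1$ at $\sigma_n$. By dominated convergence, it tends to the Gram matrix of the limiting divided differences. These are linearly independent and have analytic Fourier transforms, so the limit matrix is invertible.

The coefficients of $\sigma_n$ are therefore bounded, and a subsequence of $\sigma_n$ converges to a finitely supported distribution $\sigma\ne0$. By Proposition 3.3, $Z(\phi*\sigma)\le4m-1$. But $\phi*\sigma$ is odd, and by (2) it has a zero of order at least two at each of the $2m$ distinct points $\pm\omega_i$. This is a contradiction. ∎

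#### A.2.3 Proof of the sign rule (Proposition 3.4)

Steps 1–4 prove (4) when $n+k=2m$ is even and $n>15k$, that is, $m>8k$. Assume that $\tilde g=g/t^n$ alternates strictly in sign at $t_0<\dots<t_k$. We construct a regular critical point of width $m$ and positive loss.

**Step 1: a determinant changes sign.** Define the analytic function

$$W(v)=\det\big[\phi_{n+j-1}(v_l)/v_l^n\big]_{1\le j,l\le k},\qquad v\in\mathbb R^k.$$

It is not identically zero on any hyperplane $v_l=0$. Indeed, column $l$ is then $(\ell_n,0,\dots,0)$, and the functions in the other rows are linearly independent.

Let $W_l$ be the value of $W$ at $(t_0,\dots,t_k)$ with $t_l$ omitted. After a small perturbation of the $t_l$, all $W_l$ are non-zero. Expanding a determinant with dependent rows gives

$$\sum_l(-1)^l\tilde g(t_l)W_l=0.$$

So $W$ takes both signs on the cone $v_1<\dots<v_k$.

The hyperplanes $v_l=0$ cut this cone into a chain of $k+1$ open convex chambers. If $W\ge0$ on one chamber and $W\le0$ on the next, then $W$ vanishes on their common face, which is impossible by analyticity. So $W$ takes both signs within one chamber.

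We obtain a segment $v(\lambda)$, $\lambda\in[0,1]$, of tuples of distinct non-zero points, such that

$$\Delta(\lambda)=\det[\phi_{n+j-1}(v_l(\lambda))]$$

has opposite signs at $\lambda=0$ and $\lambda=1$.

**Step 2: colliding neurons.** Put

$$Q_T(s,t)=2\langle e_{T+s},e_{T+t}\rangle_{\mathcal D}=\phi(t-s)-\phi(2T+s+t).$$

For $u\in\mathbb R^m$, take the divided differences of $s\mapsto Q_T(s,t)$ on the $2m$ initial segments of the list $(u_1,u_1,\dots,u_m,u_m)$. As $u\to0$ and $T\to\infty$ in $\mathcal T$, this vector tends to $((-1)^j\phi^{(j)}(t)/j!)_{j<2m}$ by (5). Multiplying by a fixed invertible matrix gives a vector $\Gamma(t)=\Gamma_{T,u}(t)$ with

$$\Gamma\to(\phi_0,\dots,\phi_{2m-1})\quad\text{in }C^\infty_{\rm loc}.$$

When the $u_i$ are distinct, a relation $\sum_lc_l\Gamma(y_l)=0$ says exactly that $h=\sum_lc_le_{T+y_l}$ satisfies

$$H(T+u_i)=H'(T+u_i)=0\qquad\text{for all }i. \tag{6}$$

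We now fix a small $\varepsilon>0$ and a large $T\in\mathcal T$, with $\varepsilon<|v_l(\lambda)|<T$ for all $l$ and $\lambda$, such that the following hold for all $u\in(-\varepsilon,\varepsilon)^m$.

- **(A)** Take the values of $\Gamma$ at distinct points of $(-\varepsilon,\varepsilon)$, and the values of $\Gamma'$ at some of the same points, $2m$ vectors in all. They form a basis of $\mathbb R^{2m}$.
- **(B)** If $w\in(-\varepsilon,\varepsilon)^{m-k}$ and the $n$ points $u_i,w_j$ are distinct, then $\det[\Gamma(u_i),\Gamma(w_j),\Gamma(v_l(\lambda))]$ has opposite signs at $\lambda=0$ and $\lambda=1$.

For (A), the vectors span the same space as the successive divided differences of $\Gamma$ on these points. As $\varepsilon\to0$ and $T\to\infty$, those tend to the Taylor coefficients of $(\phi_0,\dots,\phi_{2m-1})$ at $0$. These form a triangular matrix with diagonal $\ell_0,\dots,\ell_{2m-1}$.

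For (B), divide by the Vandermonde determinant of $(u,w)$. This replaces the first $n$ columns by divided differences. The limit matrix is block triangular, with determinant $\ell_0\cdots\ell_{n-1}\Delta(\lambda)$.

**Step 3: a relation with many non-zero terms.** For $z=(c,y)\in\mathbb R^{8k}$, let $H_z(s)=\sum_{l\le4k}c_lQ_T(s,y_l)$. We claim that for almost every $u\in\mathbb R^m$, no $H_z\not\equiv0$ vanishes at all the $u_i$.

Such zeros have finite order by analyticity. So for some $j\in\mathbb N^m$, the pair $(z,u)$ lies in

$$\big\{(z,u):\ H_z^{(j_i)}(u_i)=0\ne H_z^{(j_i+1)}(u_i)\ \text{ for all }i\big\}.$$

By the implicit function theorem, this set is a manifold of dimension $8k<m$. Its projection to $\mathbb R^m$ is null, and there are countably many $j$. This proves the claim.

Choose such a $u\in(-\varepsilon,\varepsilon)^m$ with distinct entries, and any $w$ as in (B). For some $v=v(\lambda)$ the determinant in (B) vanishes, so there is a non-trivial relation

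$$\sum_{i\le m}c_i\Gamma(u_i)+\sum_{j\le m-k}d_j\Gamma(w_j)+\sum_{l\le k}d'_l\Gamma(v_l)=0. \tag{7}$$

The corresponding $h$ has distinct positive frequencies, so $h\ne0$. Then $H\not\equiv0$, because $\|h\|^2_{\mathcal D}$ is a combination of values of $H$. By (6) and the choice of $u$, more than $4k$ coefficients in (7) are non-zero.

**Step 4: making the parameter regular.** Set $\omega_i=T+u_i$. We look for non-zero $a_i$ such that $f^*=F(a,\omega)-h$ has at most $m$ terms. By (2) and (6), this contradicts admissibility.

Suppose first that at most $k$ of the $d_j$ are non-zero. Then more than $2k$ of the $c_i$ are non-zero. Take $a_i=c_i$ when $c_i\ne0$, and $a_i=1$ otherwise. The target has at most $(m-2k)+k+k=m$ terms.

Suppose instead that $d_1,\dots,d_{k+1}$ are non-zero, after relabeling. View (7) as $2m$ equations in the $2m+1$ unknowns $(c,d,w_1,\dots,w_{k+1})$. The columns of the Jacobian are the $\Gamma(u_i)$, the $\Gamma(w_j)$, and the $d_j\Gamma'(w_j)$ for $j\le k+1$. By (A), deleting any one column $\Gamma(u_i)$ leaves a basis.

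The solutions therefore form, locally, a smooth curve on which each $c_i$ is a coordinate. A small move along it makes every $c_i$ non-zero and keeps the frequencies distinct. With this new $h$, take $a=c$. The target has at most $(m-k)+k=m$ terms.

**Step 5: the other parity.** Let $n+k$ be odd, with $n\ge16(k+2)$, and suppose $S(g/t^n)\ge k$. After a small perturbation, the coefficient of $\phi_n$ in $g$ is non-zero. Then $g$ vanishes at $0$ and at $k$ other points, which together cut $\mathbb R$ into $k+2$ open intervals.

By (5) and the parity of each $\phi_j$, we have $g(\pm2T)\to0$ along $\mathcal T$. So $g'$ takes both signs on each interval, including the two unbounded ones. None of the intervals contains $0$, hence $S(g'/t^{n-1})\ge k+2$.

But $g'\in\operatorname{Span}(\phi_{n-1},\dots,\phi_{n+k})$ by (3). The case $(n-1,k+2)$, already proved, bounds this number by $k+1$. This is a contradiction. ∎

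#### A.2.4 Proof of rigidity (Proposition 3.5)

Throughout, $n$ is large, and $\check v$ denotes the reflection of $v$.

**Step 1: ordered probability densities.** By (4) with $k=1$, we have $\phi_n\ge0$ on $(0,\infty)$. By (5), there is $t_0>0$ with $\phi_n'(t_0)<0$. Choose $\lambda>0$ so small that $g=\phi_n'+\lambda\phi_n$ is negative at $t_0$.

The function $g/t^{n-1}$ is positive at $0$ and negative at $t_0$. At $-t_0$ it equals $(\phi_n'(t_0)-\lambda\phi_n(t_0))/t_0^{n-1}<0$. Since $g\in\operatorname{Span}(\phi_{n-1},\phi_n,\phi_{n+1})$, the rule (4) allows no third sign change. Thus $g\le0$ on $[t_0,\infty)$, and $\phi_n$ decays exponentially.

We may therefore define

$$M_n=\int_0^\infty\phi_n,\qquad\pi_n=\frac{\phi_n\mathbf 1_{t>0}}{M_n},\qquad\bar t_n=\int t\,\pi_n(t)\,dt.$$

The difference $\pi_{n+1}-\pi_n$ is negative just to the right of $0$ and has integral zero. By (4) with $k=2$, it changes sign only once. So $\pi_{n+1}$ stochastically dominates $\pi_n$, and their Wasserstein distance is

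$$\mathcal W_1(\pi_n,\pi_{n+1})=\bar t_{n+1}-\bar t_n\ge0. \tag{8}$$

**Step 2: $\phi$ is a correlation of consecutive densities.** Fix $t\ge0$ and let $E(s)=\sum_{j<n}\phi_j(s)\phi_j(s+t)$. By (3), the derivative telescopes:

$$E'(s)=-b_n\big[\phi_{n-1}(s)\phi_n(s+t)+\phi_n(s)\phi_{n-1}(s+t)\big].$$

We have $E(0)=\phi(t)$, and $E(2T)\to0$ along $\mathcal T$. Integrating over $s>0$ gives

$$\phi=b_nM_{n-1}M_n\,\big(\pi_n*\check\pi_{n-1}+\check\pi_n*\pi_{n-1}\big). \tag{9}$$

This holds first for $t\ge0$, and then on $\mathbb R$ because both sides are even. It has three consequences.

- The function $\phi$ is non-negative and integrable, and $I=\int\phi$ equals $2b_nM_{n-1}M_n$ for all large $n$.
- Taking second moments, $\operatorname{Var}(\pi_n)\le I^{-1}\int t^2\phi<\infty$, uniformly in $n$.
- The function $\phi$ decays exponentially. So $\mathcal D$ has an analytic density, and its support is unbounded.

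The last point implies that $(b_n)$ is unbounded. Otherwise the recurrence would give $\mathbb E\,x^{2j}\le(2\sup_nb_n)^{2j}$ for all $j$, forcing bounded support.

**Step 3: the limiting profile.** Multiply the recurrence (3) by $t$ and integrate over $(0,\infty)$:

$$-M_n=b_nM_{n-1}\bar t_{n-1}-b_{n+1}M_{n+1}\bar t_{n+1}.$$

By Step 2, $b_nM_{n-1}=b_{n+1}M_{n+1}=I/(2M_n)$. Hence $\bar t_{n+1}-\bar t_{n-1}=2M_n^2/I$. With (8), this gives the key estimate

$$\mathcal W_1(\pi_{n-1},\pi_n)^2\le(\bar t_n-\bar t_{n-2})(\bar t_{n+1}-\bar t_{n-1})=\frac{4M_{n-1}^2M_n^2}{I^2}=\frac1{b_n^2}.$$

Take a subsequence along which $b_n\to\infty$. By the variance bound, we may also assume that $\pi_n(\cdot+\bar t_n)$ converges weakly to a probability measure $\psi$. By the key estimate, $\pi_{n-1}(\cdot+\bar t_n)$ has the same limit. Passing to the limit in (9) yields

$$\phi(t)\,dt=I\,\psi*\check\psi. \tag{10}$$

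**Step 4: a zero count for the profile.** Let $q\ne0$ be a real polynomial of degree at most $d$, with even part $q_0$ and odd part $q_1$. Set

$$g=\frac{q_0(\partial)\phi_n}{M_n}+\frac{q_1(\partial)\phi_{n-1}}{M_{n-1}}.$$

This function has the parity of $n$. By (3), it lies in the span of the $2d+2$ functions $\phi_{n-d-1},\dots,\phi_{n+d}$. By (4), $g/t^{n-d-1}$ has at most $2d+1$ sign changes on $\mathbb R$. It has equally many on each half-line, hence at most $d$ on $(0,\infty)$.

For $n\ge d+2$, the densities $\pi_{n-1}$ and $\pi_n$ are of class $C^d$ on $\mathbb R$. Thus

$$g\,\mathbf 1_{t>0}=q_0(\partial)\pi_n+q_1(\partial)\pi_{n-1}$$

is bounded and continuous, with at most $d$ sign changes. Convolve it with $G_\varepsilon$, translate by $\bar t_n$, and take the pointwise limit along the subsequence. Proposition 3.1(b) gives

$$S\big(q(\partial)G_\varepsilon*\psi\big)\le d.$$

This function is bounded. It is non-zero because $\hat\psi$ does not vanish near $0$. Setting $\Psi=G_{2\varepsilon}*\psi$, Proposition 3.1(c) gives

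$$Z\big(q(\partial)\Psi\big)\le\deg q\qquad\text{for every real polynomial }q\ne0. \tag{11}$$

**Step 5: total positivity.** Let $x_0<\dots<x_d$ and $u_i(y)=\Psi(x_i-y)$. The Wronskian of $u_0,\dots,u_r$ at $y$ is $\pm\det[\Psi^{(j)}(x_i-y)]_{0\le i,j\le r}$. If it vanished, some $q(\partial)\Psi$ with $q\ne0$ of degree at most $r$ would have $r+1$ zeros, contrary to (11).

By Proposition 3.1(d), $\det[\Psi(x_i-y_j)]$ therefore never vanishes on the connected set of pairs of increasing tuples. It is positive when $x_i=y_i=iR$ with $R$ large, because $\Psi(0)>0$ and $\Psi$ vanishes at infinity. So $\Psi$ is PF.

By (10), $G_{4\varepsilon}*\phi=I\,\Psi*\check\Psi$ is PF as well. As $\varepsilon\to0$ it tends pointwise to $\phi$, so all the determinants $\det[\phi(x_i-y_j)]$ are non-negative. Since $0<I<\infty$, $\phi$ is PF. ∎

### A.3 Convergence for positive signals (Proposition 4.2)

A convex combination of $m$ functions $e_\omega$ with $\omega\in J$ has positive slope at $0$, so it is non-zero. By compactness, $\|F_+\|_{\mathcal D}\ge c\|\alpha\|^2$ for some $c>0$. The loss is thus analytic, coercive in $\alpha$ and periodic in $\eta$. By [15], every flow has finite length and converges to a critical point.

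We discard two null sets of initializations. The first consists of those with some $\alpha_i=0$. The second consists of those whose flow converges to a critical point where the Hessian has a negative eigenvalue. It is null by the theorem of [20] applied to the time-one map: under a $C^1$ local diffeomorphism, almost no orbit converges to a linearly unstable fixed point.

Suppose that a remaining flow has a limit with positive loss. Write $a_i=\alpha_i^2$ and $\omega_i=\bar\omega+r\sin\eta_i$, and call neuron $i$ active if $\alpha_i\ne0$ at the limit.

**Structure of the limit.** Let the active neurons occupy $k$ interior points and $j$ endpoints of $J$. By criticality, $H$ vanishes at all these points, to order at least two at the interior ones. On $(0,\infty)$, the measure $\sigma_h$ is supported in $J$, and its positive atoms lie among the same points. An interior positive atom accounts for at most two sign changes there, and an endpoint atom for at most one. Oddness and Proposition 3.3 give

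$$2(2k+j)+1\le Z(H)\le S(\sigma_h)\le2(2k+j)+1.$$

So these zeros have exactly the stated orders, and $H$ has no other positive zero. In particular $H$ does not change sign on $J$. Since $0<\|h\|_{\mathcal D}^2=-\sum_la_l^*H(\omega_l^*)$, we get $H\le0$ on $J$, and $H''<0$ at the interior zeros.

**Case 1: an active neuron is at an endpoint.** There $\partial^2_{\eta_i}\mathcal L=-a_iH'(\omega_i)\,r\sin\eta_i$. This is negative, since $H'>0$ at a simple zero on the right endpoint and $H'<0$ at one on the left. Such limits were discarded.

**Case 2: $j=0$ and all neurons are active.** Counting atoms gives $4k+1=S(\sigma_h)\le2(k+m^*)-1$, so $k<m$. Two neurons, say $1$ and $2$, share a frequency $z$. Moving their frequencies with velocities $1/a_1$ and $-1/a_2$ leaves $F_+$ unchanged to first order. The second derivative of the loss along this motion is $H''(z)(1/a_1+1/a_2)<0$. Such limits were also discarded.

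**Case 3: $j=0$ and some $\alpha_i$ tends to zero.** Let $H_t$ denote $H$ at time $t$, so that $\partial_t\log|\alpha_i|=-2H_t(\omega_i)$. If $H(\omega_i)<0$ at the limit, then $|\alpha_i|$ eventually increases, which is impossible.

Otherwise $\omega_i$ tends to the frequency $z$ of an active neuron $l$. Near $z$ and for large $t$, we have $H_t''\le-\kappa$ for some $\kappa>0$. Hence

$$H_t(\omega_i)\le H_t(\omega_l)+\frac{H_t'(\omega_l)^2}{2\kappa}\le C\|\nabla\mathcal L\|,$$

where the last inequality uses that $\alpha_l$ and $\cos\eta_l$ stay away from zero. The right-hand side is integrable in time, because the flow has finite length. So $\log|\alpha_i|$ is bounded below, which is again impossible.

All three cases are excluded, so the limit has zero loss. ∎
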